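\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\regsq}{\mathrm{Reg}_{\mathrm{Sq}}}
\newcommand{\breg}{\mathrm{BR}\mbox{-}\mathrm{Regret}}
\newcommand{\preg}{\mathrm{Policy}\mbox{-}\mathrm{Regret}}

\title{\bfseries Which Winners Can Be Learned from Duels?\\ A Classification of Objectives for Contextual Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from pairwise preferences requires a definition of the winner. The von Neumann winner can be learned with regret $\sqrt T$, whereas the Borda winner costs $T^{2/3}$. We determine the rate for every smooth, nondegenerate definition. Apart from a trivial case, it is $\sqrt T$ if the objective satisfies an explicit locality condition and $T^{2/3}$ otherwise, and one oracle-efficient contextual algorithm attains both rates. We then show that the fast rate singles out the von Neumann winner. With at least four actions, an analytic, monotone objective admits it exactly when its winners are the von Neumann winners of an entrywise transform of the preference matrix. Without realizability, the von Neumann objective is the only bounded, neutral and unanimous one that admits it, with no continuity assumption at all. Finally, no semialgebraic deterministic rule with three or more possible winners admits it.
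\end{abstract}

\section{Introduction}

When feedback consists of comparisons, there may be no action that beats all the others, and the designer must decide what the learner should aim for. One can fit a reward model and maximize it, maximize the average win rate, apply a voting rule, or play an equilibrium of the preference game. The last choice is the von Neumann winner of Dud\'ik et al.\ \cite{dudik}. The same decision separates reward-based alignment of language models from Nash learning from human feedback \cite{munos}.

The choice is usually defended with axioms from social choice, but it also has a statistical price. Saha and Krishnamurthy \cite{sk} learn the von Neumann winner with $\sqrt T$ best-response regret, using an online regression oracle. They note that their analysis does not cover Borda or Copeland scores. For the Borda winner the rate is in fact $T^{2/3}$ \cite{skm,wu}. These results treat one objective at a time, and they leave open which case is the exception:
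\begin{quote}\centering
\emph{Which notions of a winner can be learned from duels with $\sqrt T$ regret?}
\end{quote}
We give a necessary and sufficient condition for smooth objectives. We also show, in several precise senses, that the von Neumann winner and its entrywise variants are the only answer.

\subsection{Our contributions}

Let $K\ge3$. Let $\cP$ be the open cube of skew-symmetric $K\times K$ matrices with entries in $(-1,1)$, and let $\cP_r$ be the closed cube with entries in $[-r,r]$. Under $P\in\cP$, action $a$ beats action $b$ with probability $(1+P_{ab})/2$.

An \emph{objective} is a map $G$ from $\cP$ to skew-symmetric matrices. The entry $G_{ab}(P)$ says how much better $a$ is judged to be than $b$, and it may depend on all of $P$. A lottery $p\in\Delta_K$ has loss
\[
\rho(P,p):=\max_{a\in[K]}\,(G(P)p)_a .
\]
This is nonnegative because $p^\top G(P)p=0$. We call $p$ a \emph{winner} at $P$ if its loss is zero. Winners exist by the minimax theorem. Regret is cumulative loss.

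The choice $G(P)=P$ gives the von Neumann winner and the best-response regret of \cite{sk}. Any method of assigning rewards $s(P)\in\R^K$ gives a \emph{reward objective} $G_{ab}=s_a-s_b$, whose loss is the usual reward gap. Examples are Borda scores and maximum-likelihood Bradley--Terry rewards.

An action $a$ is \emph{tight} for a winner $p$ if $(G(P)p)_a=0$. Every action in $\supp p$ is tight. We write $\partial_\xi$ for the derivative in $P$ along a skew-symmetric matrix $\xi$, and $\partial_{bc}$ for the derivative in $P_{bc}$. The lottery $p$ is always held fixed.

\begin{defn}
A $C^2$ objective is \emph{regular} if, for every winner $p$ at every $P$, with tight set $A$, the map $\xi\mapsto(\partial_\xi G(P)\,p)_A$ is onto $\{u\in\R^A:p\cdot u=0\}$. It is \emph{local} if, for every winner $p$ at every $P$ and every tight action $a$,
\[
\partial_{bc}\,(G(P)p)_a=0\qquad\text{whenever }\{b,c\}\not\subseteq\supp p\cup\{a\}.
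\]
\end{defn}

Regularity says that ties can be broken freely by changing the preferences. All three examples above are regular. Locality says that a close contest between $a$ and a winner depends, to first order, only on duels among the actions involved.

Our first result is the classification. Its upper bounds assume realizability and an online square loss oracle with error $\regsq(T)$; see Section~\ref{sec:setup}. Throughout, constants may depend on $G$, $K$ and $r$.

\begin{thm}[Classification]\label{thm:main}
Let $G$ be regular, and suppose that no single action is a winner at every $P$.
\begin{enumerate}
\item If $G$ is local, Algorithm 1 has regret $O(\sqrt{T\,\regsq(T)})$ on every $\cP_r$ with $r<1$. For some $r<1$, every learner has regret $\Omega(\sqrt T)$.
\item Otherwise, Algorithm 1 has regret $O(T^{2/3}\regsq(T)^{1/3})$ on every $\cP_r$ with $r<1$. For some $r<1$, every learner has regret $\Omega(T^{2/3})$.
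\end{enumerate}
The lower bounds use one context and a class of two matrices.
\end{thm}

Our second result identifies the local objectives among the analytic ones. Call $G$ \emph{neutral} if relabeling the actions in $P$ relabels $G(P)$ in the same way.

\begin{thm}[Uniqueness]\label{thm:unique}
Let $K\ge4$. Let $G$ be regular and real-analytic, with $G(0)=0$ and $\partial_{ab}G_{ab}>0$ everywhere. The $\sqrt T$ rate is attainable if
\begin{equation}\label{eq:form}
G_{ab}(P)=\lambda(P)\,\tau_{ab}(P_{ab})
\end{equation}
for an analytic $\lambda>0$ and analytic sign-preserving functions $\tau_{ab}$ of one variable. Otherwise every learner has regret $\Omega(T^{2/3})$ on every $\cP_r$ with $0<r<1$. If $G$ is neutral, the $\tau_{ab}$ can be taken to be a single odd function.
\end{thm}

The factor $\lambda$ does not affect the winners. So the fast rate forces a form of Arrow's independence of irrelevant alternatives \cite{arrow}, although no independence or consistency axiom is assumed. Since $r$ can be arbitrarily small, the hard instances can be taken arbitrarily close to the Bradley--Terry matrix $P=0$.

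\paragraph{Other Contributions.} Two further results dispense with smoothness.

\vspace{3pt}\noindent\textbf{(1).} Every semialgebraic deterministic rule with at least three possible winners has rate $T^{2/3}$, when an action's loss is its distance from winning (Theorem~\ref{thm:det}). No social choice axiom is needed. This covers the Copeland, Kemeny, maximin, Schulze and ranked pairs rules with a fixed tie-breaking order.

\vspace{3pt}\noindent\textbf{(2).} Without realizability, every bounded unanimous objective has policy regret of order $\sqrt T$, $T^{2/3}$ or $T$, and we determine which (Theorem~\ref{thm:agn}). Among neutral objectives, the first class consists of the positive multiples of $G(P)=P$.

\subsection{Related work}

\paragraph{Dueling bandits.}
The closest lower bounds concern Borda regret \cite{skm,wu}. Their mechanism is that the learner must play bad actions to separate good ones, and our Lemma~\ref{lem:two} uses it too. Other work treats Copeland winners \cite{zoghi}, tournament solutions \cite{rra}, and weighted Borda scores \cite{suk}. For the von Neumann winner with one context, last-iterate guarantees are now known \cite{hait}, including the optimal dependence on $K$ \cite{zhang}. We are not aware of an earlier classification of general objectives, or of a characterization of the von Neumann winner by its regret.

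\paragraph{Partial monitoring and regression oracles.}
Local observability separates $\sqrt T$ from $T^{2/3}$ in finite and linear partial monitoring \cite{bartok,klk}, and locality is an analogue of it. Those classifications do not apply here, since our loss is nonlinear both in the environment and in the learner's lottery. Our algorithm follows the regression reduction of \cite{fr} and uses the exploration program of \cite{sk}. Its per-round inequality is a bound on a decision--estimation coefficient \cite{dec}.

\paragraph{Social choice.}
Von Neumann winners are known there as maximal lotteries. The variants that transform each margin by an odd function are due to Fishburn \cite{fishburn}. Maximal lotteries have been characterized by consistency axioms \cite{bbs} and by Arrovian axioms \cite{bb}; see \cite{survey} for their role in alignment. In our characterization, a bound on regret takes the place of those axioms.

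\section{Problem Setup}\label{sec:setup}

\textbf{Notation.} We write $e_a$ for the lottery that plays $a$, and $p(S)=\sum_{a\in S}p_a$. The norm $\|\cdot\|$ is the largest absolute entry. A direction $\xi$ \emph{vanishes on $S$} if $\xi_{ab}=0$ for all $a,b\in S$. The positive constants $c,C$ may change from line to line.

In round $t$ the learner sees a context $x_t$, which has an unknown preference matrix $P_t=f^\star(x_t)$. It draws a pair $(a_t,b_t)$ from a distribution $\pi_t$ and observes $o_t\in\{\pm1\}$ with mean $P_t[a_t,b_t]$. Let $p_t$ be the average of the two marginals of $\pi_t$.

\subsection{Online Regression Oracle}

\begin{assum}\label{as:oracle}
The function $f^\star$ belongs to a known class $\cF$ with values in $\cP_r$, where $r<1$. Given $x_t$ and the past, an oracle returns $\hat P_t\in\cP_r$ such that, for a known bound $\regsq(T)\ge1$,
\[
\E\sum_{t=1}^T\big(\hat P_t[a_t,b_t]-P_t[a_t,b_t]\big)^2\le\regsq(T).
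\]
\end{assum}

Any online square loss algorithm provides such an oracle, after its predictions are clipped to $[-r,r]$. For finite classes one can take $\regsq(T)=O(\log|\cF|)$; see \cite{fr,sk} for other classes. So for finite classes the bounds in Theorem~\ref{thm:main} match in $T$ with no logarithmic gap.

\subsection{Setup and Objective}

For an objective $G$ and a class $\Pi$ of maps from contexts to actions, define
\[
\breg_T:=\E\sum_{t=1}^T\rho(P_t,p_t),\qquad
\preg_T:=\E\max_{\varphi\in\Pi}\sum_{t=1}^T(G(P_t)p_t)_{\varphi(x_t)} .
\]
The second is at most the first. With one context and the $K$ constant policies, policy regret equals $T\,\E\rho(P,\bar p)$, where $\bar p=\frac1T\sum_tp_t$. We prove every lower bound for policy regret against the constant policies, and every upper bound under Assumption~\ref{as:oracle} for best-response regret. Theorems~\ref{thm:main}, \ref{thm:unique} and~\ref{thm:det} therefore hold for both notions.

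\section{Warm up: Deterministic Rules}

We begin with the two-point argument behind all our $\sqrt T$ and $T^{2/3}$ lower bounds. Fix $P\in\cP$ and directions $\xi_+,\xi_-$. Put $\rho_\pm(p)=\rho(P+\epsilon\xi_\pm,p)$. The pair of directions is \emph{separated} if, for all small $\epsilon>0$ and all $p$,
\begin{equation}\label{eq:sep}
\rho_+(p)+\rho_-(p)\ge c\epsilon .
\end{equation}
It is \emph{costly} if $\xi_+-\xi_-$ vanishes on a set $S$ for which, for all small $\epsilon$ and all $p$,
\begin{equation}\label{eq:cost}
\rho_+(p)\ge c\,p(S^c)-C\epsilon .
\end{equation}

\begin{lem}\label{lem:two}
A separated pair forces regret $\Omega(\sqrt T)$. A costly separated pair forces regret $\Omega(T^{2/3})$.
\end{lem}

\begin{proof}
Let $R_\pm=T\,\E_\pm\rho_\pm(\bar p)$ be the regrets in the two instances. By \eqref{eq:sep}, $R_++R_-\ge c\epsilon T(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the laws of the transcripts. Their KL divergence is at most $C\epsilon^2T$. Take $\epsilon$ to be a small multiple of $T^{-1/2}$. Pinsker's inequality gives the first claim.

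For a costly pair, only duels with an action outside $S$ contribute to the divergence. By \eqref{eq:cost}, their expected number in the first instance is at most
\[
2T\,\E_+\bar p(S^c)\le C(R_++\epsilon T).
\]
So either $R_+\ge\epsilon T$, or the divergence is at most $C\epsilon^3T$. Take $\epsilon$ to be a small multiple of $T^{-1/3}$.
\end{proof}

Consider a rule $w:\cP\to[K]$ that is \emph{semialgebraic}, meaning that it is defined by finitely many polynomial inequalities. Let $C_a$ be the closure in $\cP$ of the interior of $w^{-1}(a)$. These sets cover $\cP$ and overlap only in a null set. Call $a$ a \emph{possible winner} if $C_a\ne\emptyset$. Let $\ell_a(P)=\min\{1,\operatorname{dist}(P,C_a)\}$ measure the change in preferences needed to make $a$ win. The objective $G_{ab}=\ell_b-\ell_a$ has loss $\rho(P,p)=\sum_ap_a\ell_a(P)$.

\begin{thm}\label{thm:det}
If $w$ has at least three possible winners, then on some $\cP_r$ every learner has regret $\Omega(T^{2/3})$. Algorithm 1 has regret $O(T^{2/3}\regsq(T)^{1/3})$.
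\end{thm}

\begin{proof}
The upper bound holds for every Lipschitz objective; see Section~\ref{sec:alg}. For the lower bound, suppose there is no costly separated pair. We show that there are at most two possible winners.

By semialgebraic stratification \cite{bcr}, outside a closed semialgebraic set $Z$ of codimension at least two, the boundaries of the sets $C_a$ consist of finitely many connected smooth \emph{walls}. Each wall has one set $C_a$ on one side and another set $C_b$ on the other, and meets no third set.

Suppose that at some point of such a wall, a coordinate direction $\xi$ other than $P_{ab}$ is transversal to it. Near that point, every action outside $\{a,b\}$ has loss bounded away from zero. Moving by $\pm\epsilon\xi$ gives loss $\Omega(\epsilon)$ to $a$ in one instance and to $b$ in the other. So $(\xi,-\xi)$ is separated, and is costly with $S=\{a,b\}$. This is excluded. Hence every wall between $a$ and $b$ lies in a level set of $P_{ab}$.

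Let $g_a$ be the indicator of $C_a$. Take a coordinate direction outside row $a$. Almost every line in that direction misses $Z$ and all walls of $C_a$, so $g_a$ is constant on it. Thus, up to null sets, $g_a$ depends only on row $a$.

Now take a mixed difference of the identity $\sum_ig_i=1$ in two coordinates $P_{ab},P_{ac}$. Only $g_a$ can depend on both, so its mixed difference vanishes. Hence $g_a$ is a sum of functions of single coordinates. A sum of two independent nonconstant random variables takes at least three values. Since $g_a$ is an indicator, it depends on at most one coordinate.

If there are at least two possible winners, all their indicators are nonconstant. Two that depend on different coordinates would both equal one on a set of positive measure. So they all depend on the same coordinate, and that coordinate belongs to only two rows.
\end{proof}

\section{Main result: General objectives}

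Randomized winners can move continuously, and they can give some actions very small probability. Both directions of Theorem~\ref{thm:main} must handle such winners. We use regularity through the following lemma.

\begin{lem}\label{lem:pert}
Let $G$ be regular, and let $p_0$ be a winner at $P_0$ with tight set $A$. There is a constant $C$ with the following property. Suppose $(P,p)$ is close enough to $(P_0,p_0)$, $\supp p\subseteq A$, and $u\in\R^A$ is small enough with $p\cdot u=0$. Then some $P'\in\cP$ satisfies
\[
(G(P')p)_A=u,\qquad (G(P')p)_i<0\ \text{ for }i\notin A,\qquad
\|P'-P\|\le C\|u-(G(P)p)_A\| .
\]
\end{lem}

\begin{proof}
Fix $a_0\in\supp p_0$. By regularity, the map $P\mapsto(G(P)p_0)_{A\setminus\{a_0\}}$ has a surjective derivative at $P_0$. The implicit function theorem, with $p$ as a parameter, gives a $P'$ within the stated distance that matches $u$ on $A\setminus\{a_0\}$. The last coordinate also matches, because $p\cdot G(P')p=0=p\cdot u$ and $p_{a_0}>0$. The strict inequalities hold by continuity.
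\end{proof}

\subsection{The algorithm and its regret}\label{sec:alg}

Rescale $G$ so that $\|G\|\le1$ on $\cP_r$. We use the following result.

\begin{fact}[{\cite[Section 4]{sk}}]
For every skew-symmetric $Y$ with $\|Y\|\le1$ and every $\gamma\ge2K$, there is $p\in\Delta_K$ with
\begin{equation}\label{eq:prog}
(Yp)_a+\frac{2}{\gamma p_a}\le\frac{5K}{\gamma}\qquad\text{for all }a .
\end{equation}
\end{fact}

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Algorithm 1} (parameter $\gamma\ge2K$). In each round $t$:
\begin{enumerate}
\item Receive $x_t$ and obtain $\hat P_t$ from the oracle.
\item Find $p$ satisfying the convex constraints \eqref{eq:prog} for $Y=G(\hat P_t)$.
\item Set $\pi_t(a,b)=\min(p_a,p_b)/K$ for $a\ne b$, and $\pi_t(a,a)=p_a-\sum_{b\ne a}\pi_t(a,b)$.
\item Play $(a_t,b_t)\sim\pi_t$ and pass the outcome to the oracle.
\end{enumerate}}}
\end{center}

Both marginals of $\pi_t$ equal $p$. Beyond the oracle, each round needs one evaluation of $G$ and one convex program in $K$ variables. The correlated sampling in Step 3 matches the following approximate form of locality.

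\begin{lem}\label{lem:approx}
Let $G$ be regular and local. For all $P\in\cP_r$, all $p\in\Delta_K$, and all $a,b,c$ with $b\notin\{a,c\}$,
\[
|\partial_{bc}(G(P)p)_a|\le C\Big(p_b+|(G(P)p)_a|+\sqrt{\rho(P,p)}\Big).
\]
\end{lem}

\begin{proof}
Write $u=G(P)p$ and $\rho=\rho(P,p)$, and let $\eta$ be the sum in parentheses. Suppose no constant works. The left side is bounded, so there is a sequence $(P,p)$, with $a,b,c$ fixed, along which $\eta\to0$ and the ratio of the left side to $\eta$ tends to infinity. Pass to a subsequence converging to $(P_0,p_0)$. Then $p_0$ is a winner at $P_0$. Let $A$ be its tight set.

Since $p\cdot u=0$ and every $u_i\le\rho$, we have $\sum_ip_i|u_i|\le2\rho$. So $|u_i|\le\sqrt{2\rho}$ on the set
\[
I=\{i\ne b: p_i>\sqrt{2\rho}\}.
\]
Eventually $I\cup\{a\}\subseteq A$. Let $p'$ be $p$ conditioned on $I$, so that $\|p'-p\|=O(\eta)$. Let $u'_i=0$ on $I\cup\{a\}$, and $u'_i=\min(u_i,0)$ on the rest of $A$. Then $p'\cdot u'=0$ and $\|u'-(G(P)p')_A\|=O(\eta)$.

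Lemma~\ref{lem:pert} gives a $P'$ within $O(\eta)$ of $P$ at which $p'$ is a winner and $a$ is tight. As $b\notin\supp p'\cup\{a\}$, locality gives $\partial_{bc}(G(P')p')_a=0$. Since $G$ is $C^2$, the derivative at $(P,p)$ is $O(\eta)$. This is a contradiction.
\end{proof}

\begin{lem}[Per-round inequality]\label{lem:round}
Let $P,\hat P\in\cP_r$, and let $p$ satisfy \eqref{eq:prog} for $Y=G(\hat P)$. Put $\delta=P-\hat P$ and $D^2=\sum_{b<c}\min(p_b,p_c)\delta_{bc}^2$.
\begin{enumerate}
\item If $G$ is Lipschitz on $\cP_r$, then $\rho(P,p)\le C(1/\gamma+\sqrt\gamma D)$.
\item If $G$ is regular and local, then $\rho(P,p)\le C(1/\gamma+\gamma D^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:prog}, every $p_a\ge1/(2\gamma)$, so $\|\delta\|^2\le2\gamma D^2$. Also $\rho(\hat P,p)\le5K/\gamma$. Together these give the first claim.

For the second, set $u(s)=G(\hat P+s\delta)p$ and $\rho(s)=\max_au_a(s)$ for $s\in[0,1]$. Let $\beta=1/\gamma+\gamma D^2$. Fix $a$ and apply Lemma~\ref{lem:approx} to each pair $\{b,c\}$. If the pair contains $a$, name its members so that $c=a$. Otherwise name them so that $p_b\le p_c$. In both cases $p_b^2\le\min(p_b,p_c)/p_a$. Summing over pairs gives
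\[
u_a'(s)\le C\Big(\frac{D}{\sqrt{p_a}}+|u_a(s)|+\sqrt{\rho(s)}\,\|\delta\|\Big).
\]
Now $|u_a|\le-u_a+2\rho$ and $\sqrt\rho\,\|\delta\|\le\rho+\beta$. So for a fixed constant $C_1$,
\[
u_a'(s)+C_1u_a(s)\le C_1\Big(\frac{D}{\sqrt{p_a}}+3\rho(s)+\beta\Big).
\]
Multiply by $e^{C_1s}$, integrate, and bound $u_a(0)$ by \eqref{eq:prog}:
\[
e^{C_1s}u_a(s)\le\frac{5K}{\gamma}-\frac{2}{\gamma p_a}+\frac{C_2D}{\sqrt{p_a}}+C_2\beta+C_2\int_0^s\rho .
\]
The second and third terms sum to at most $C_2^2\gamma D^2/8$. Maximizing over $a$ gives $\rho(s)\le C\beta+C\int_0^s\rho$. Gr\"onwall's inequality yields $\rho(1)\le C\beta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:det}]
In round $t$ we have $\E_{(a,b)\sim\pi_t}\delta_{ab}^2=2D_t^2/K$. So $\E\sum_tD_t^2\le K\regsq(T)/2$.

For a regular local objective, regret is at most $C(T/\gamma+\gamma\regsq(T))$. Take $\gamma=(T/\regsq(T))^{1/2}$. For a Lipschitz objective, Cauchy--Schwarz gives $C(T/\gamma+\sqrt{\gamma T\regsq(T)})$. Take $\gamma=(T/\regsq(T))^{1/3}$. If the chosen value is below $2K$, the trivial bound $T$ already implies the claim.
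\end{proof}

\subsection{Locality is necessary}

A failure of locality at one winner does not immediately give a hard instance, because the learner could choose another winner. We therefore perturb the instance so as to force a chosen vertex of the polytope of winners.

\begin{lem}\label{lem:nec}
Let $G$ be regular and let $U\subseteq\cP$ be open. If there is no costly separated pair at any point of $U$, then $G$ is local on $U$. If there is no separated pair at any point of $U$, then every winner at a point of $U$ has only one tight action.
\end{lem}

\begin{proof}
For the first claim, we prove the following statement by induction on $|S|$:
\begin{quote}
$L(S)$: if $p$ is a winner at $P\in U$, $\supp p\subseteq S$, and all of $S$ is tight, then $(\partial_\xi G(P)\,p)_S=0$ for every $\xi$ that vanishes on $S$.
\end{quote}
Locality is the case $S=\supp p\cup\{a\}$.

\emph{Step 1: reduction.} Perturb $p$ slightly so that its support is $S$. Then use Lemma~\ref{lem:pert} to move $P$ slightly, so that $G(P)p$ is zero on $S$ and negative elsewhere. Derivatives are continuous, so it suffices to treat this case.

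Write $G_0=G(P)$, and let $W$ be the polytope of winners at $P$. For $q\in W$, both $q^\top G_0p$ and $p^\top G_0q$ are nonpositive, and they sum to zero. So both vanish. Hence $\supp q\subseteq S$, and all of $S$ is tight for $q$. Put $X=\partial_\xi G(P)$. By linearity, it suffices to prove $(Xq)_S=0$ for each vertex $q$ of $W$.

\emph{Step 2: forcing a vertex.} Choose $v\in\R^S$ with $v\cdot q=0$ and $v\cdot q'<0$ for all other $q'\in W$. By regularity at $q$, there is a direction $\zeta$ such that $Z=\partial_\zeta G(P)$ satisfies $(Zq)_S=v$. Fix $M>0$ and take $\xi_\pm=\zeta\pm M\xi$. Then
\[
G_\pm:=G(P+\epsilon\xi_\pm)=G_0+\epsilon(Z\pm MX)+o(\epsilon).
\]
This pair is costly, because every lottery $y$ satisfies
\[
\rho_+(y)\ge p^\top G_+y\ge-y^\top G_0p-C\epsilon\ge c\,y(S^c)-C\epsilon .
\]
So it is not separated. Along some sequence $\epsilon\to0$, there are therefore lotteries $y_\epsilon$ with $\rho_\pm(y_\epsilon)=o(\epsilon)$. We may assume that they converge to some $y$, and then $y\in W$.

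For every $q'\in W$ we have $q'^\top G_0y_\epsilon\ge0$ and $q'^\top G_\pm y_\epsilon\le o(\epsilon)$. Hence
\begin{equation}\label{eq:first}
q'^\top(Z\pm MX)y\le0 .
\end{equation}
Take $q'=q$ and average the two signs. This gives $0\ge q^\top Zy=-v\cdot y$, so $y=q$.

\emph{Step 3: conclusion.} Taking $q'=p$ in \eqref{eq:first} gives $M|p^\top Xq|\le-v\cdot p$. Since $M$ was arbitrary,
\begin{equation}\label{eq:avg}
p^\top Xq=0 .
\end{equation}
Next, every coordinate of $G_\pm y_\epsilon$ is at most $o(\epsilon)$, and the $y_\epsilon$-weighted average of the coordinates is zero. So $(G_\pm y_\epsilon)_a=o(\epsilon)$ for each $a\in\supp q$. Subtracting the two signs shows that $Xq$ vanishes on $\supp q$.

If $\supp q=S$, we are done. If $S\setminus\supp q$ has one element, then \eqref{eq:avg} handles it, since $\supp p=S$. Otherwise, for each $a\in S\setminus\supp q$, the set $\supp q\cup\{a\}$ is smaller than $S$, and the induction hypothesis gives $(Xq)_a=0$. This proves $L(S)$.

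If there is no separated pair at all, the same induction works with no restriction on $\xi$. It gives $(\partial_\xi G(P)\,p)_A=0$ for every $\xi$, where $A$ is the tight set. Regularity then forces $|A|=1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $G$ is not local, combine Lemmas~\ref{lem:nec} and~\ref{lem:two}. For the $\sqrt T$ bound, suppose there is no separated pair. Then every $P$ has an action $a$ with $G_{ab}(P)>0$ for all $b\ne a$. The regions belonging to different actions are open and disjoint, and $\cP$ is connected. So one action wins everywhere, contrary to the hypothesis.
\end{proof}

\begin{rem}[Reward models]
A regular reward objective is never local if three actions $a,b,c$ tie for the highest reward at some $P$. At such a point, locality would make the differentials of $G_{ab},G_{bc},G_{ca}$ multiples of $dP_{ab},dP_{bc},dP_{ca}$ respectively. They sum to zero, so all three would vanish, contradicting regularity. Every neutral reward objective has such a tie at $P=0$. So every regular, neutral method of fitting rewards has rate $T^{2/3}$.
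\end{rem}

\subsection{Uniqueness of the von Neumann winner}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose \eqref{eq:form} holds. Then $(Gp)_a=\lambda\sum_b\tau_{ab}(P_{ab})p_b$. If $a$ is tight, the sum is zero, so the derivative of $\lambda$ contributes nothing. Thus $G$ is local, and the upper bound of Section~\ref{sec:alg} applies.

For the converse, by Lemmas~\ref{lem:nec} and~\ref{lem:two} it suffices to derive \eqref{eq:form} from locality on a neighborhood of $0$.

\emph{Step 1: the origin.} At $P=0$ every lottery is a winner and every action is tight. Locality for $p=e_b$ shows that $G_{ab}$ has zero derivative at $0$ in all coordinates except $P_{ab}$. So the Jacobian of $G$ at $0$ is diagonal and positive, and $G$ is a diffeomorphism between neighborhoods of $0$. In particular, every sign pattern of $G$ occurs arbitrarily near $0$.

\emph{Step 2: pairs.} Near $0$, the set $\{G_{ab}=0\}$ is a graph $P_{ab}=\omega$, where $\omega$ is an analytic function of the other coordinates and $\omega(0)=0$. On a nonempty open part of this graph, $G_{bz}>0$ for all $z\notin\{a,b\}$. There $e_b$ is a winner and $a$ is tight, so locality gives $\nabla\omega=0$. By analyticity $\omega\equiv0$, and $G_{ab}$ vanishes on the whole slice $\{P_{ab}=0\}$. Integrating $\partial_{ab}G_{ab}>0$ gives
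\[
G_{ab}(P)=P_{ab}\,e^{g_{ab}(P)}\qquad\text{on }\cP,
\]
where $g_{ab}=g_{ba}$ is analytic.

\emph{Step 3: triples.} Let $S=\{a,b,c\}$. On a nonempty open set near $0$, we have $G_{ab},G_{bc},G_{ca}>0$, and $G_{iz}>0$ for $i\in S$, $z\notin S$. There the lottery on $S$ with $(p_a,p_b,p_c)\propto(G_{bc},G_{ca},G_{ab})$ is a winner.

Let $\xi$ vanish on $S$. By locality, the $S\times S$ block of $\partial_\xi G$ annihilates $p$. The skew-symmetric $3\times3$ matrices that annihilate $p$ form a line, so this block is a multiple of the corresponding block of $G$. Therefore $\partial_\xi(g_{ab}-g_{ac})=0$ on an open set, and hence on all of $\cP$. In other words, $g_{ab}-g_{ac}$ depends only on $P_{ab},P_{ac},P_{bc}$.

\emph{Step 4: a fourth action.} For $d\notin S$, write
\[
g_{ab}-g_{ac}=(g_{ab}-g_{ad})+(g_{ad}-g_{ac}).
\]
By Step 3, neither term on the right depends on $P_{bc}$. So $g_{ab}-g_{ac}$ depends only on $P_{ab}$ and $P_{ac}$.

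Index the coordinates by the edges of the complete graph on $[K]$. We have shown that $\partial_fg_e=\partial_fg_{e'}$ whenever $e,e'$ share a vertex and both differ from $f$. The graph stays connected when $f$ is removed. So $\alpha_f:=\partial_fg_e$ is the same for all $e\ne f$. For $f\ne f'$ and any third edge $e$,
\[
\partial_{f'}\alpha_f=\partial_f\partial_{f'}g_e=\partial_f\alpha_{f'} .
\]
As $\cP$ is convex, $\alpha=\nabla\log\lambda$ for an analytic $\lambda>0$ with $\lambda(0)=1$. Then $g_e-\log\lambda$ is a function $\phi_e(P_e)$ of one coordinate. This is \eqref{eq:form}, with $\tau_e(t)=te^{\phi_e(t)}$.

Finally, let $P$ have $P_{ab}=t=-P_{ba}$ and all other entries zero. For another pair $\{c,d\}$ we have $\phi_{ab}(t)=g_{ab}(P)-g_{cd}(P)+g_{cd}(0)$. If $G$ is neutral, this does not depend on the labels. So the $\tau_{ab}$ coincide, and skew-symmetry makes them odd.
\end{proof}

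\begin{rem}[Four actions and analyticity are both needed]
For $K=3$, start from $G(P)=P$ and multiply $G_{12}$ and $G_{21}$ by $1+P_{23}^2$. The result is regular and local, but is not of the form \eqref{eq:form}. For odd $K$, one can add to $G(P)=P$ a small smooth bump, supported near a matrix whose unique winner has full support. Locality imposes no condition there. Both objectives have rate $\sqrt T$ by Theorem~\ref{thm:main}.
\end{rem}

\section{Discussion: Uniqueness without Realizability}

In the agnostic problem of \cite{dudik}, the freedom in \eqref{eq:form} disappears, and so does the need for smoothness. Here the contexts are i.i.d., $f^\star$ is an arbitrary function into $\cP$, and the learner minimizes policy regret against a finite class $\Pi$.

Call $G$ \emph{unanimous} if there are $\theta,\kappa\in(0,1)$ with the following property. For each set $S$ of one or two actions, if $P_{az}\ge1-\theta$ for all $a\in S$, $z\notin S$, then $G_{az}(P)\ge\kappa$ for all these pairs. The von Neumann and Borda objectives are both unanimous.

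\begin{thm}\label{thm:agn}
Let $G$ be any unanimous objective with $\|G\|\le1$.
\begin{enumerate}
\item If $G_{ab}=w_{ab}(P_{ab}-\sigma_{ab})$ for constants $w_{ab}>0$ and $\sigma_{ab}$, then policy regret $O(\sqrt{T\log(|\Pi|T)})$ is attainable, and $\Omega(\sqrt T)$ is necessary.
\item If $G$ is affine but not of this form, then $O(T^{2/3}\sqrt{\log(2|\Pi|)})$ is attainable, and $\Omega(T^{2/3})$ is necessary.
\item If $G$ is not affine, then $\Omega(T)$ is necessary.
\end{enumerate}
The lower bounds hold for the class of constant policies. In particular, a neutral $G$ admits regret $o(T^{2/3})$ for every finite $\Pi$ if and only if $G(P)=wP$ for a constant $w>0$.
\end{thm}

\begin{proof}
The upper bounds are standard and appear in Appendix~\ref{app:upper}. For $P\in\cP$, let $\cM(P)$ be the set of matrices $\E_{Q\sim\Lambda}G(Q)$, where $\Lambda$ ranges over finitely supported distributions on $\cP$ with mean $P$.

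\emph{Step 1: sublinear regret needs a common winner.} Suppose that for some $P$, no lottery $p$ satisfies $Mp\le0$ for all $M\in\cM(P)$. By compactness there are finitely many such matrices $M_j$, arising from distributions $\Lambda_j$, and an $\eta>0$ with $\max_{j,a}(M_jp)_a\ge\eta$ for every $p$.

In experiment $j$, let the contexts be uniform on a set of size $T^3$, and draw the values of $f^\star$ independently from $\Lambda_j$. With probability at least $1-1/T$, no context repeats. The experiment then agrees with one that draws a fresh $P_t\sim\Lambda_j$ in each round. In that version $P_t$ is independent of $p_t$, and the law of the transcript does not depend on $j$. So $\E\bar p$ does not depend on $j$ either, and the expected regret against action $a$ is $T(M_j\,\E\bar p)_a$. Hence some instance has policy regret at least $\eta T-2$.

\emph{Step 2: common winners force affinity.} Suppose now that every $P$ has a common winner. Fix $a\ne b$. Let $u(P)$ and $l(P)$ be the supremum and infimum of $M_{ab}$ over $\cM(P)$. These are the concave and convex envelopes of $G_{ab}$. They are bounded, and so are continuous on $\cP$.

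Put $\theta'=\theta\kappa/(8K)$. Let $R$ be the convex set on which $P_{az},P_{bz}>1-\theta'$ for all $z\notin\{a,b\}$. Let $\Lambda$ have mean in $R$. By Markov's inequality and a union bound, the unanimity condition for $\{a,b\}$ holds with $\Lambda$-probability at least $1-\kappa/4$. So
\begin{equation}\label{eq:dom}
M_{az},M_{bz}\ge\kappa/2\qquad\text{for }P\in R,\ M\in\cM(P),\ z\notin\{a,b\}.
\end{equation}
One of $M_{ab},M_{ba}$ is nonnegative, so \eqref{eq:dom} forces a common winner $p$ to be supported on $\{a,b\}$. If $p_a>0$ then $l(P)\ge0$, and if $p_b>0$ then $u(P)\le0$.

Thus the relatively closed sets $\{l\ge0\}$ and $\{u\le0\}$ cover $R$. The same Markov argument for $S=\{a\}$ gives $l>0$ at points of $R$ with $P_{ab}>1-\theta'$. Symmetrically, $u<0$ when $P_{ba}>1-\theta'$. Since $R$ is connected, the two sets meet at some $P^\circ$, where $u=l=0$. The nonnegative concave function $u-l$ vanishes at an interior point of $\cP$, so it vanishes identically. Hence $G_{ab}=u=l$ is affine. This proves the third claim.

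\emph{Step 3: affine objectives.} If $G$ is affine, then $\cM(P)=\{G(P)\}$, so Step 2 applies. At $P^\circ$ we have $G_{ab}=0$, and \eqref{eq:dom} holds. For a direction $\xi$ with $\partial_\xi G_{ab}>0$, the instances $P^\circ\pm\epsilon\xi$ therefore satisfy
\[
\rho_+(p)\ge c\epsilon p_b+\tfrac\kappa2\,p(\{a,b\}^c),\qquad
\rho_-(p)\ge c\epsilon p_a+\tfrac\kappa2\,p(\{a,b\}^c).
\]
Such a direction exists because $G_{ab}$ takes both signs, and it gives a separated pair. If $G_{ab}$ depends on a coordinate other than $P_{ab}$, we can take $\xi$ to vanish on $\{a,b\}$, and the pair is costly. Lemma~\ref{lem:two} gives the remaining lower bounds.

If each $G_{ab}$ depends only on $P_{ab}$, unanimity makes its slope positive. Neutrality then makes the slopes equal and the offsets zero.
\end{proof}

Our results determine the dependence on $T$, and we have not optimized the dependence on $K$. Under realizability, they do not cover randomized objectives that are nonsmooth or irregular. They also charge for both actions in a duel. It remains open which further winners can be learned at the $\sqrt T$ rate when one of the two actions is free.

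\appendix
\section{Upper bounds for Theorem~\ref{thm:agn}}\label{app:upper}

\paragraph{First case.}
We use the sparring argument of \cite{dudik}. Draw potential outcomes for all pairs, with $o_t[b,a]=-o_t[a,b]$. Set $Z_t[a,b]=w_{ab}(o_t[a,b]-\sigma_{ab})$, with zero diagonal. This matrix is bounded and skew-symmetric, its mean is $G(P_t)$, and the learner observes the entry it plays.

Let two copies of Exp4.P choose $a_t$ and $b_t$, with rewards $Z_t[\cdot,b_t]$ and $Z_t[\cdot,a_t]$. Against adaptive bounded rewards, each copy has regret $O(\sqrt{KT\log(|\Pi|T)})$ with probability $1-1/T$ \cite{exp4p}. Their realized rewards cancel. Adding the two guarantees bounds
\[
\max_{\varphi\in\Pi}\sum_t\big(Z_t[\varphi(x_t),a_t]+Z_t[\varphi(x_t),b_t]\big).
\]
Each summand has conditional mean $2(G(P_t)p_t)_{\varphi(x_t)}$. Azuma's inequality and a union bound over $\Pi$ give the claim.

\paragraph{Second case.}
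For $n=\lceil T^{2/3}\rceil$ rounds, duel a uniformly random pair. Importance weighting gives a bounded, unbiased, skew-symmetric estimate $\tilde P_t$ of $P_t$. The affine extension of $G$ then gives a bounded, unbiased estimate $G(\tilde P_t)$ of $G(P_t)$.

Averaging these estimates yields a skew-symmetric estimate of the policy matrix with entries $\E_x\,G(f^\star(x))[\varphi(x),\varphi'(x)]$. By Hoeffding's inequality, its expected largest entrywise error is $O(\sqrt{\log(2|\Pi|)/n})$. In the remaining rounds, draw both actions from an equilibrium of the estimated matrix. The regret is $O(n+T\sqrt{\log(2|\Pi|)/n}+\sqrt{T\log(2|\Pi|)})$, where the last term accounts for the realized contexts. This is the claimed bound.

\end{document}
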